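# Proper One Bit Matrix Completion in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one bit matrix completion, the unknown $m\times n$ matrix is assumed to have rank at most $r$ and entries bounded by $\alpha$. We ask whether an efficient estimator can satisfy both constraints and still converge at the fast rate. Given $N$ signs on average, our polynomial time algorithm returns such a matrix with root mean squared error $\widetilde O(r\sqrt{n/N})$. If rank $(1+\beta)r$ is allowed for a fixed $\beta>0$, the error is $\widetilde O(\sqrt{rn/N})$, which is minimax optimal up to logarithmic factors. No assumption is made on incoherence or singular values. We also show that the fast rate cannot be obtained by generic post-processing. An arbitrary estimate with error $\tau$ can be rounded to satisfy both constraints with error $\widetilde O(\sqrt\tau)$, and improving this exponent is NP-hard.

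## 1 Introduction

One bit matrix completion, introduced by Davenport et al. [7] and extended by Cai and Zhou [3], estimates a matrix $X^*$ from noisy signs of some of its entries. Bhaskar and Javanmard [2] and Ni and Gu [15] studied maximum likelihood over the class
$$\mathcal C(\alpha,r)=\{X\in\mathbb R^{m\times n}:\ \|X\|_\infty\le\alpha,\ \operatorname{rank}X\le r\},\qquad m\le n.$$
For $N$ uniformly sampled entries, Ni and Gu obtained the error bound $O(\sqrt{rn\log n/N})$. Nuclear norm penalization achieves the same rate, and the minimax lower bound is of order $\sqrt{rn/N}$ [13].

Call an estimator *proper* if it takes values in $\mathcal C(\alpha,r)$. A proper estimator represents each row and column by $r$ numbers, and all its predictions lie in the admissible range. The greedy algorithm of [15] is designed with both constraints in mind. However, its iterates are certified to lie in the class only for the first $r$ steps, while its error bound becomes small only as the number of steps grows. This raises a question: *is there a polynomial time proper estimator that converges at the fast rate for every $X^*\in\mathcal C(\alpha,r)$?*

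To our knowledge, earlier work does not answer it. The convex estimator of [13] has no rank guarantee. Factored gradient methods [5, 21, 6] need an incoherent or norm-bounded factorization, and a smallest singular value above the noise. Ding, Zhang and Chen [8] obtain the fast rate by assuming an oracle that projects onto $\mathcal C(\alpha,r)$, which they implement heuristically. Algorithms for box constrained factorization [11, 18] guarantee at most a stationary point. Related worst-case problems are NP-hard [10, 4].

The two constraints interact badly even in rank one. Let $u$ have entries $1/2$, except for a small fraction $\tau$ that equal $2$. Then $uu^\top$ is within root mean squared distance $3\tau$ of the unit box. But for a rank-one matrix, the norms of three of the four blocks determine the norm of the fourth. Repairing the small corner therefore forces a change in a much larger block, and the distance to $\mathcal C(1,1)$ is of order $\sqrt\tau$.

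In this paper we answer the question positively, with a loss of $\sqrt r$ and logarithmic factors. The factor $\sqrt r$ disappears when the rank may exceed $r$ by any fixed fraction. The algorithm finds the few rows and columns on which the box constraint could fail badly, re-estimates their intersection from the data, and repeats. The main step glues the resulting estimates together *without adding their ranks*. We also prove that the square root loss above is exactly the price of efficient rounding when only an error bound is available.

Several ingredients are borrowed. Setting aside a few bad rows and columns appears in Kelner et al. [12]. The inequalities for aligned balanced factors are of the kind proved in [20, 9]. Rebalancing from one scale to the next resembles balanced truncation of time-varying systems [17]. Entrywise approximation by random projection is standard [1].

Section 2 describes the algorithm, Section 3 states the results, and Section 4 proves them. Section 5 concludes.

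**Notation.** We write $\|A\|_F,\|A\|_2,\|A\|_*,\|A\|_\infty$ for the Frobenius, spectral, nuclear and entrywise maximum norms, and $\|x\|$ for the Euclidean norm. The $i$th row of $A$ is $A[i]$, a submatrix is $A[S,T]$, and $[A]_r$ is a rank-$r$ truncated SVD. A factorization $UV^\top$ is *balanced* if $U^\top U=V^\top V$. The SVD supplies one, with $\|U\|_F^2=\|V\|_F^2=\|UV^\top\|_*$. The letter $C$ denotes universal constants, and $\widetilde O$ hides logarithms.

## 2 The Proposed Estimator and Algorithm

### 2.1 Probabilistic Model

Let $1\le r\le m\le n$ with $n\ge3$, and let $X^*\in\mathcal C(\alpha,r)$. Each index belongs to $\Omega$ independently with probability $\rho=N/(mn)$. For $(i,j)\in\Omega$ we observe an independent sign $Y_{ij}$, which equals $+1$ with probability $p(X^*_{ij})$. Put $\psi_{+1}=-\log p$ and $\psi_{-1}=-\log(1-p)$.

Our only statistical tool is penalized likelihood on a rectangle $S\times T$:
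$$\min_{X\in\mathbb R^{S\times T},\ \|X\|_\infty\le\alpha}\ \sum_{(i,j)\in\Omega\cap(S\times T)}\psi_{Y_{ij}}(X_{ij})+\lambda\|X\|_*.\tag{2.1}$$
Set
$$\delta=\sqrt{rn\log n/N},\qquad K=\lceil\log_4(1/\delta)\rceil,\qquad \lambda_k=C_0L_\alpha4^{-k}\sqrt{\rho n\log n}.$$
Here $C_0$ is a large universal constant and $L_\alpha$ is defined in Assumption 3.1. We assume $\delta<1$ throughout.

### 2.2 Estimation on Nested Submatrices

The algorithm takes an integer $0\le q\le r$, the permitted excess rank. It constructs nested row sets $S_k$ and column sets $T_k$. The *level* $\ell(i)$ of a row is the largest $k\le K$ with $i\in S_k$, and column levels $\ell(j)$ are defined likewise. Indices of level less than $K$ are called *kept*.

**Algorithm 1** (Proper one bit matrix completion)

1. Initialize $S_0=[m]$, $T_0=[n]$, $P_0=I_m$ and $Q_0=I_n$. Run steps 2–5 for $k=0,\dots,K-1$.
2. Let $B_k$ solve (2.1) on $S_k\times T_k$ with $\lambda=\lambda_k$. Obtain $M_k$ from $M_{k-1}$ by overwriting this block with $B_k$. In particular $M_0=B_0$.
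3. Set $Z_k=P_k^{-1}[P_kM_kQ_k]_r\,Q_k^{-1}$. Factor it as $Z_k=U_kV_k^\top$ by Lemma 4.2.
4. Select $S_{k+1}\subseteq S_k$ and $T_{k+1}\subseteq T_k$ by (2.2) below.
5. Obtain $P_{k+1}$ from $P_k$ by doubling the diagonal entries in $S_{k+1}$ and halving all others. Obtain $Q_{k+1}$ in the same way, using $T_{k+1}$.
6. On kept indices, set $M=M_{K-1}$ and $Z_{ij}=\langle U_{\ell(i)}[i],V_{\ell(j)}[j]\rangle$.
7. If $q<4\log n$, set $\widetilde Z=Z$. Otherwise obtain $\widetilde Z$ by adding to $Z$ the rank-$q$ sketch of $M-Z$ given in (4.8).
8. Minimize $\|s\|^2/m+\|t\|^2/n$ over $s,t\ge0$ satisfying $|\widetilde Z_{ij}-M_{ij}|\le s_i+t_j$. Return
$$\widehat X_{ij}=\frac{\widetilde Z_{ij}}{(1+s_i/\alpha)(1+t_j/\alpha)}$$
on kept indices, and zero elsewhere.

For step 4, take a balanced factorization $(M_k-Z_k)[S_k,T_k]=F_kG_k^\top$, and let $w_k$ be the nuclear norm of this matrix. Let $\Pi_k$ be the orthogonal projection of $\mathbb R^{T_k}$ onto the span of the columns of $V_k$ restricted to $T_k$. Define
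$$T_{k+1}=\Big\{j\in T_k:\ \frac{\|G_k[j]\|^2}{w_k}+\frac{\|\Pi_ke_j\|^2}{r}>\frac{2\cdot16^{k+1}}n\Big\},\tag{2.2}$$
with $0/0=0$. Define $S_{k+1}$ symmetrically, using $F_k$, $U_k$ and $m$. The scores in (2.2) sum to at most 2, so
$$|S_k|\le16^{-k}m,\qquad |T_k|\le16^{-k}n.\tag{2.3}$$

The algorithm solves $K=O(\log n)$ convex programs and one convex quadratic program, and computes $O(K)$ matrix decompositions. We count time in the usual real arithmetic model, with SVDs and evaluations of $\psi_y,\psi_y'$ available. Solving the convex programs to inverse polynomial accuracy changes only the constants below.

## 3 Main Theory

We use two of the three link conditions in Assumption 3.2 of [15]. Both hold for the logistic and probit models.

**Assumption 3.1.** On $[-\alpha,\alpha]$, both functions $\psi_y$ satisfy $|\psi_y'|\le L_\alpha$ and $\psi_y''\ge\gamma_\alpha>0$.

Write $\kappa=L_\alpha/\gamma_\alpha$. Integrating $\psi_y''$ over $[-\alpha,\alpha]$ shows that $\alpha\le\kappa$.

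**Theorem 3.2 (Estimation error).** Suppose Assumption 3.1 holds. The output of Algorithm 1 always lies in $\mathcal C(\alpha,r+q)$. For every $X^*\in\mathcal C(\alpha,r)$, with probability at least $1-1/n$,
$$\frac{\|\widehat X-X^*\|_F}{\sqrt{mn}}\le C\kappa K^3\sqrt{r\min\Big\{1,\frac{\log n}q\Big\}}\ \sqrt{\frac{rn\log n}N},$$
where the minimum equals 1 if $q=0$.

**Remark 3.3.** With $q=0$, the estimator is proper and has error $O(\kappa K^3r\sqrt{n\log n/N})$. For fixed $\alpha$ and link, this is minimax optimal up to logarithms whenever $r$ is polylogarithmic in $n$. With $q=\lfloor\beta r\rfloor$ and $0<\beta\le1$, the error is
$$O\big(\kappa\beta^{-1/2}K^3\log n\,\sqrt{rn/N}\big).$$
This is optimal up to logarithms for every $r$.

Algorithm 1 returns to the data in every round. The next two theorems determine what is possible from a single estimate and its error bound.

**Theorem 3.4 (Rounding).** There is a randomized polynomial time algorithm with the following property. Given $\alpha,r,\tau$ and a matrix $A$ such that $\|A-X^*\|_F\le\tau\sqrt{mn}$ for some $X^*\in\mathcal C(\alpha,r)$, it returns, with probability at least $1-1/n$, a matrix $\widehat X\in\mathcal C(\alpha,r)$ with
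$$\|\widehat X-X^*\|_F/\sqrt{mn}\le C\sqrt{\alpha\tau}\,\log^{1/4}n.$$

**Theorem 3.5 (Optimality of the exponent).** Fix $c,d>0$, and take $\alpha=1$ and $m=n$. Under the promise of Theorem 3.4, it is NP-hard to find $\widehat X\in\mathcal C(1,r)$ with
$$\|\widehat X-A\|_F/n\le(r\log n)^d\,\tau^{1/2+c}.$$

**Remark 3.6.** Applying Theorem 3.4 to $B_0$ gives a second proper estimator, with error $O(\kappa(rn\log^2n/N)^{1/4})$. Its rate is slower, but it is consistent as soon as $N\gg rn\log^2n$. By Theorem 3.5, the projection oracle assumed in [8] is NP-hard to approximate within any factor polynomial in $r\log n$. Theorem 3.2 shows that estimation does not need that oracle.

## 4 Proof of the Main Theory

Put $\epsilon=\kappa\delta\sqrt{mn}=\kappa\sqrt{rn\log n/\rho}$. The rectangles in Algorithm 1 depend on the data, so we first make the usual analysis of (2.1) uniform over all rectangles.

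**Lemma 4.1.** With probability at least $1-n^{-2}$, the following holds for all $k<K$ and all $S,T$ with $|S|,|T|\le16^{-k}n$. If $B$ solves (2.1) with $\lambda=\lambda_k$, then $\Delta=B-X^*[S,T]$ satisfies
$$\|\Delta\|_F\le C4^{-k}\epsilon,\qquad\|\Delta\|_*\le C\sqrt r\,4^{-k}\epsilon.$$

*Proof.* Fix $k$ and nonempty $S,T$, and let $\nu=16^{-k}n$. Since $16^{-k}>\delta^2$, we have $\rho\nu\ge r\log n$.

For feasible $\Delta$, let $h(\Delta)$ be the change in the likelihood term of (2.1) from $X^*[S,T]$ to $X^*[S,T]+\Delta$. The score has mean zero, so $\mathbb Eh(\Delta)\ge\rho\gamma_\alpha\|\Delta\|_F^2/2$.

Let $\omega_R$ be the supremum of $|h-\mathbb Eh|$ over feasible $\Delta$ with $\|\Delta\|_*\le R$. Let $\Xi$ have independent random signs on $\Omega\cap(S\times T)$ and zeros elsewhere. The matrix Bernstein inequality [19] gives $\mathbb E\|\Xi\|_2\le C(\sqrt{\rho\nu\log n}+\log n)$. By symmetrization and contraction,
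$$\mathbb E\omega_R\le4L_\alpha R\,\mathbb E\|\Xi\|_2\le CL_\alpha R\sqrt{\rho\nu\log n}.$$

We use Talagrand's inequality in the following form [14]. Let $\omega$ be a supremum of absolute values of sums of independent centered terms, with each term bounded by $b$ and each sum of variance at most $v$. Then $\omega\le2\mathbb E\omega+C(\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$.

Here $b=4L_\alpha\alpha$ and $v=\rho L_\alpha^2R^2$. Take $x=10\nu\log n$ and $R\ge R_0:=\alpha\sqrt{\nu\log n/\rho}$. Then $\omega_R\le CL_\alpha R\sqrt{\rho\nu\log n}$, except with probability $n^{-10\nu}$.

There are at most $n$ values of $k$, and at most $n^{2\nu}$ rectangles for each. Since $\|\Delta\|_*\le2\alpha\nu^{3/2}$, at most $n^2$ radii $2^jR_0$ are needed. For $C_0$ large, a union bound therefore gives
$$|h(\Delta)-\mathbb Eh(\Delta)|\le\tfrac12\lambda_k(\|\Delta\|_*+R_0)$$
simultaneously for all $k,S,T$ and feasible $\Delta$, with the stated probability.

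Decomposability of the nuclear norm gives $\|X\|_*-\|X+\Delta\|_*\le2\sqrt{2r}\|\Delta\|_F-\|\Delta\|_*$ whenever $\operatorname{rank}X\le r$. Optimality of $B$ now implies
$$\rho\gamma_\alpha\|\Delta\|_F^2+\lambda_k\|\Delta\|_*\le4\sqrt{2r}\,\lambda_k\|\Delta\|_F+\lambda_kR_0.$$
Finally, $\sqrt r\lambda_k/(\rho\gamma_\alpha)=C_04^{-k}\epsilon$ and $R_0\le4^{-k}\epsilon$. Both bounds follow. $\square$

The next lemma is the gluing step. It lets us pair a row factor from one round with a column factor from another. The growth factor $2^{h-b}$ will be cancelled exactly by the weights, so no constant may be lost per round.

**Lemma 4.2.** Let $P_k,Q_k$ be positive diagonal matrices whose entries change by factors in $[1/2,2]$ from one $k$ to the next. Let $Z_k$ have rank at most $r$, and suppose $\|P_k(Z_k-Z_{k-1})Q_k\|_F\le\eta$ for all $k\ge1$. One can compute factorizations $Z_k=U_kV_k^\top$ with $r$ columns, each from the inputs up to index $k$, such that for all $b<h$,
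$$\|P_h(U_h-U_{h-1})V_b^\top Q_b\|_F\le3(h-b)2^{h-b}\eta.$$
The same bound holds for $\|P_bU_b(V_h-V_{h-1})^\top Q_h\|_F$.

*Proof.* We maintain invertible $r\times r$ matrices $\Gamma_k$ such that the pair $(P_kU_k\Gamma_k,\ Q_kV_k\Gamma_k^{-\top})$ is balanced. Start with $\Gamma_0=I$ and a balanced factorization of $P_0Z_0Q_0$.

*Rebalancing.* Let $\Sigma$ be the common Gram matrix at index $k-1$. Let $A$ and $A'$ be the Gram matrices of $P_kU_{k-1}\Gamma_{k-1}$ and $Q_kV_{k-1}\Gamma_{k-1}^{-\top}$. Both lie between $\Sigma/4$ and $4\Sigma$. On the range of $\Sigma$, set
$$H=A^{-1/2}(A^{1/2}A'A^{1/2})^{1/2}A^{-1/2},$$
and on its kernel set $H=I$. Then $H\succ0$ and $HAH=A'$.

An eigenvector $x$ of $H$ in that range, with eigenvalue $\mu$, satisfies $x^\top A'x=\mu^2x^\top Ax$. Hence $1/4\le\mu\le4$. Put $\Gamma_k=\Gamma_{k-1}H^{1/2}$. Multiplying over rounds gives, for all indices $h,k$,
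$$\|\Gamma_h^{-1}\Gamma_k\|_2\le2^{|h-k|}.\tag{4.1}$$
Moreover, the pair $U'=P_kU_{k-1}\Gamma_k$, $V'=Q_kV_{k-1}\Gamma_k^{-\top}$ is balanced. Stack it into a matrix $W'$ with $m+n$ rows.

*Alignment.* Stack a balanced factorization $UV^\top$ of $P_kZ_kQ_k$ into $W$. By the polar decomposition, we may rotate its columns so that $W^\top W'$ is symmetric positive semidefinite. Define $U_k=P_k^{-1}U\Gamma_k^{-1}$ and $V_k=Q_k^{-1}V\Gamma_k^\top$.

Expanding squares and using balance gives
$$\|WW^\top-W'W'^\top\|_F^2=4\|UV^\top-U'V'^\top\|_F^2-2\|U^\top U'-V^\top V'\|_F^2\le4\eta^2.$$
Let $J=W-W'$ and $J_+=W+W'$. The matrix $J^\top J_+$ is symmetric, so
$$\|WW^\top-W'W'^\top\|_F^2=\tfrac12\|JJ_+^\top\|_F^2+\tfrac12\|J^\top J_+\|_F^2.$$
Also, $J_+^\top J_+$ dominates both $W'^\top W'$ and $J^\top J$. Therefore
$$\|JW'^\top\|_F\le3\eta,\qquad\|JJ^\top\|_F\le3\eta.\tag{4.2}$$

*Telescoping.* Write $\dot U_k=U_k-U_{k-1}$ and $\dot V_k=V_k-V_{k-1}$. At index $k$, the two blocks of $J$ are $P_k\dot U_k\Gamma_k$ and $Q_k\dot V_k\Gamma_k^{-\top}$. The first bound in (4.2) gives
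$$\|P_h\dot U_hV_{h-1}^\top Q_h\|_F\le3\eta.$$
By the second, each block has Schatten 4-norm at most $\sqrt{3\eta}$. For $k<h$, Hölder's inequality and (4.1) give
$$\|P_h\dot U_h\dot V_k^\top Q_k\|_F=\big\|(P_h\dot U_h\Gamma_h)(\Gamma_h^{-1}\Gamma_k)(Q_k\dot V_k\Gamma_k^{-\top})^\top\big\|_F\le3\cdot2^{h-k}\eta.$$
Now substitute $V_b=V_{h-1}-\sum_{b<k<h}\dot V_k$, and use $Q_b\preceq2^{k-b}Q_k$ for $b<k\le h$. This produces $h-b$ terms, each of norm at most $3\cdot2^{h-b}\eta$. The second claim is symmetric. $\square$

We now show that the residual of the glued matrix factors through vectors that are uniformly short on one side and short on average on the other.

**Lemma 4.3.** One can compute vectors $x_i,y_j,x_j',y_i'$, with $\|y_j\|,\|y_i'\|\le1$, such that for all kept $i,j$,
$$M_{ij}-Z_{ij}=\langle x_i,y_j\rangle+\langle y_i',x_j'\rangle.$$
On the event of Lemma 4.1, they satisfy
$$\frac1m\sum_i\|x_i\|^2+\frac1n\sum_j\|x_j'\|^2\le CrK^6\kappa^2\delta^2.$$

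*Proof.* The $i$th diagonal entry of $P_k$ is $2^{2\min(\ell(i),k)-k}$, and similarly for $Q_k$. Let $h=\min(\ell(i),\ell(j),k)$. Entry $(i,j)$ of $M_k$ comes from $B_h$, and its weight $(P_k)_{ii}(Q_k)_{jj}$ is at most $4^h$. By (2.3) and Lemma 4.1,
$$\|P_k(M_k-X^*)Q_k\|_F^2\le\sum_{h\le k}16^h\|B_h-X^*[S_h,T_h]\|_F^2\le CK\epsilon^2.$$
Since $P_kX^*Q_k$ has rank at most $r$, optimality of the truncated SVD gives
$$\|P_k(Z_k-X^*)Q_k\|_F\le C\sqrt K\epsilon.\tag{4.3}$$
Weights in consecutive rounds differ by at most a factor 4. Hence Lemma 4.2 applies with $\eta=C\sqrt K\epsilon$.

On $S_k\times T_k$ the weight equals $4^k$, and $Z_k-X^*$ has rank at most $2r$. Thus (4.3) and Lemma 4.1 give
$$w_k\le C\sqrt{rK}\,4^{-k}\epsilon.\tag{4.4}$$

For a kept row $i$ and $b\le\ell(i)$, let $d_{i,b}$ be row $i$ of $(U_b-U_{\ell(i)})V_b^\top$, restricted to $T_b$. This vector lies in the range of $\Pi_b$. We have
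$$(U_{\ell(i)}-U_b)[i]=\sum_{b<h<K}\mathbf 1\{i\in S_h\}\,(U_h-U_{h-1})[i].$$
On $S_h\times T_b$, the weight $(P_h)_{ii}(Q_b)_{jj}$ equals $2^{h+b}$. By Lemma 4.2,
$$\Big(\sum_i\|d_{i,b}\|^2\Big)^{1/2}\le\sum_{b<h<K}3(h-b)\frac{2^{h-b}}{2^{h+b}}\,\eta\le CK^{5/2}4^{-b}\epsilon.\tag{4.5}$$

If $b=\ell(j)\le\ell(i)$, then $M_{ij}=(M_b)_{ij}$, and so
$$M_{ij}-Z_{ij}=\langle F_b[i],G_b[j]\rangle+\langle d_{i,b},\Pi_be_j\rangle.\tag{4.6}$$
Let $c_b^2=2\cdot16^{b+1}/n$. We work in an orthogonal direct sum indexed by $b$, and define:

- $y_j$ has component $c_b^{-1}\big(G_b[j]/\sqrt{w_b},\ \Pi_be_j/\sqrt r\big)$ for $b=\ell(j)$, and zero otherwise.
- $x_i$ has component $c_b\big(\sqrt{w_b}\,F_b[i],\ \sqrt r\,d_{i,b}\big)$ for each $b\le\ell(i)$, and zero otherwise.

Then $\|y_j\|\le1$, because $j\notin T_{\ell(j)+1}$. By (4.6), $\langle x_i,y_j\rangle$ equals $M_{ij}-Z_{ij}$ when $\ell(j)\le\ell(i)$, and it vanishes otherwise. By (4.4) and (4.5),
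$$\sum_i\|x_i\|^2\le\sum_{b<K}c_b^2\Big(w_b^2+r\sum_i\|d_{i,b}\|^2\Big)\le\frac{CrK^6\epsilon^2}n.$$
For the entries with $\ell(i)<\ell(j)$, exchange rows and columns and give $x_j'$ only the components $b<\ell(j)$. This yields $\sum_j\|x_j'\|^2\le CrK^6\epsilon^2/m$. Substituting $\epsilon^2=\kappa^2\delta^2mn$ finishes the proof. $\square$

We need one standard fact about sketches. Let $\Lambda$ have $q'\ge\log n$ rows and independent $N(0,1/q')$ entries. By Bernstein's inequality for subexponential variables, any $2n^2$ fixed pairs of vectors satisfy
$$|\langle\Lambda x,\Lambda y\rangle-\langle x,y\rangle|\le C\sqrt{\log n/q'}\,\|x\|\|y\|\tag{4.7}$$
simultaneously, with probability at least $1-n^{-2}$.

**Proof of Theorem 3.2.** The matrix $Z$ has rank at most $r$ by construction. If $q\ge4\log n$, step 7 takes $q'=\lfloor q/2\rfloor$ and sets
$$\widetilde Z_{ij}=Z_{ij}+\langle\Lambda x_i,\Lambda y_j\rangle+\langle\Lambda y_i',\Lambda x_j'\rangle.\tag{4.8}$$
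In either case $\operatorname{rank}\widetilde Z\le r+q$. Step 8 only rescales rows and columns and pads with zeros. Moreover,
$$|\widetilde Z_{ij}|\le\alpha+s_i+t_j\le\alpha(1+s_i/\alpha)(1+t_j/\alpha).$$
Hence $\widehat X\in\mathcal C(\alpha,r+q)$.

Now assume the events of Lemma 4.1 and (4.7). By Lemma 4.3, the choice $s_i=\theta\|x_i\|$, $t_j=\theta\|x_j'\|$ is feasible in step 8 for some $\theta\le C\min\{1,\sqrt{\log n/q}\}$. The optimal choice therefore satisfies
$$\|s\|^2/m+\|t\|^2/n\le C\theta^2rK^6\kappa^2\delta^2.$$
For $a,b\ge0$ we have $1-\frac1{(1+a)(1+b)}\le a+b$. It follows that $|\widehat X_{ij}-M_{ij}|\le2(s_i+t_j)$ on kept indices.

Lemma 4.1 gives $\|M-X^*\|_F^2\le C\sum_k16^{-k}\epsilon^2\le C\epsilon^2$. By (2.3), the discarded entries form a fraction at most $2\cdot16^{-K}\le2\delta^2$ of the matrix, and each has error at most $\alpha\le\kappa$. Altogether,
$$\|\widehat X-X^*\|_F/\sqrt{mn}\le C\kappa\delta\,(1+\theta\sqrt rK^3).$$
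The first term is absorbed because $r\min\{1,\log n/q\}\ge1$. $\square$

**Proof of Theorem 3.4.** If $\tau>\alpha$, return zero. Otherwise put $\zeta=\tau\sqrt{mn}$, and take an SVD $A=\sum_j\sigma_ju_jv_j^\top$. Let $q\in\{0,\dots,r\}$ be the largest integer with $q\sigma_{r-q+1}^2\le\zeta^2$, where $q=0$ always qualifies. Put $k=r-q$. Then
$$\|[A]_k-X^*\|_F\le\|[A]_r-X^*\|_F+\zeta\le3\zeta.$$
If $k\ge1$, maximality of $q$ gives $\sigma_k>\zeta/\sqrt{q+1}$.

Let $O=\sum_{j\le k}u_jv_j^\top$ and $\Phi(X)=\|X\|_*-\langle O,X\rangle$. The function $\Phi$ is convex, and $\Phi(X)\ge\|X-[X]_k\|_*$ by von Neumann's trace inequality.

Let $O^*$ be the partial isometry in the polar decomposition of $X^*$. Put $t=\sum_{j\le k}(1-u_j^\top O^*v_j)$, a sum of nonnegative terms. Then $\|O^*-O\|_F^2\le q+2t$, and
$$\Phi(X^*)=\langle O^*-O,\,X^*-[A]_k\rangle+\langle O^*-O,\,[A]_k\rangle\le3\zeta\sqrt{q+2t}-\sigma_kt\le8\zeta\sqrt{q+1}.$$
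The last step uses $3\zeta\sqrt{2t}-\sigma_kt\le9\zeta^2/(2\sigma_k)$. If $k=0$, then $t=0$ and the term $\sigma_kt$ is absent.

Convex programming therefore finds $M$ with
$$\|M\|_\infty\le\alpha,\qquad\|M-A\|_F\le2\zeta,\qquad\Phi(M)\le9\zeta\sqrt{q+1}.$$
Take a balanced factorization $M-[M]_k=FG^\top$. If $q\ge\log n$, set $Z=[M]_k+F\Lambda^\top\Lambda G^\top$, where $\Lambda$ has $q$ rows. Otherwise set $Z=[M]_k$. Then $\operatorname{rank}Z\le r$, and by (4.7),
$$|Z_{ij}-M_{ij}|\le\theta\|F[i]\|\|G[j]\|,\qquad\theta=C\sqrt{\log n/(q+1)}.$$

Put $a_i=\theta\sqrt{m/n}\,\|F[i]\|^2/\alpha$ and $b_j=\theta\sqrt{n/m}\,\|G[j]\|^2/\alpha$. Both sequences have average at most $C\tau\sqrt{\log n}/\alpha$, and $|Z_{ij}-M_{ij}|\le\alpha\sqrt{a_ib_j}$. Return
$$\widehat X_{ij}=Z_{ij}\big/\sqrt{(1+a_i)(1+b_j)}.$$
Since $1+\sqrt{ab}\le\sqrt{(1+a)(1+b)}$, this matrix lies in $\mathcal C(\alpha,r)$. Since $1-(1+a)^{-1/2}\le\sqrt a$, we also have $|\widehat X_{ij}-M_{ij}|\le\alpha(2\sqrt{a_i}+\sqrt{b_j})$. Averaging the squares and using $\|M-X^*\|_F\le3\zeta$ proves the bound. $\square$

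**Proof of Theorem 3.5.** We reduce from Betweenness, which is NP-complete [16]. An instance lists triples $(a,b,e)$ of items, and asks for a linear order in which each $b$ lies between its $a$ and $e$.

Build a matrix $\Theta$ with one row per item and a first column of ones. For each triple, add two columns with entries $(1,-1,-1)$ and $(-1,-1,1)$ in rows $(a,b,e)$, and zeros elsewhere. Pad with unconstrained items or zero columns to make $\Theta$ a $g\times g$ matrix. Say that $W$ *realizes* $\Theta$ if $\Theta_{ij}W_{ij}>0$ whenever $\Theta_{ij}\ne0$.

A realization of rank at most two yields a valid order. Indeed, after each row is divided by its first entry, every column is an affine function of a single vector $z$. The two columns of a triple then force $z_b$ strictly between $z_a$ and $z_e$.

Conversely, a valid order $\pi$ gives a realization $W_{ij}=\pm(\pi_i-t_j)/g$, for suitable half-integers $t_j\in(0,g)$ and one sign per column. It has rank at most two, and $1/(2g)\le|W_{ij}|\le1$. Thus $\|D+W\|_\infty\le1$, where $D=-(1+\frac1{2g})\Theta$.

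Start from the rank-$g$ matrix
$$\begin{pmatrix}I/2&D/2\\ I&D\end{pmatrix},$$
and form $A$ by repeating its first $g$ rows and its first $g$ columns $h$ times. Set $n=g(h+1)$, $r=g+2$ and $\tau=1/(h+1)$. If a valid order exists, adding $W$ to the lower right block gives a member of $\mathcal C(1,r)$ within Frobenius distance $g=\tau n$ of $A$. So the promise holds.

Let $\widehat X$ be as in the theorem. Each of the $h$ copies, together with the last $g$ rows and columns, determines a $2g\times2g$ submatrix of $\widehat X$ with blocks $X_{11},X_{12},X_{21},X_{22}$. The first three blocks are disjoint across copies. For some copy, their total Frobenius distance from $(I/2,D/2,I)$ is therefore at most
$$\|\widehat X-A\|_F/\sqrt h\le2g(r\log n)^dh^{-c}.$$

Choose $h$ polynomial in $g$ so that this is below $c_0/g^2$, for a small universal constant $c_0$. Since $\|D\|_2\le2g$, the block $X_{11}$ is then invertible and
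$$\|X_{21}X_{11}^{-1}X_{12}-D\|_2<1/(2g).$$
The Schur complement $X_{22}-X_{21}X_{11}^{-1}X_{12}$ has rank at most $r-g=2$. It realizes $\Theta$, because $\|X_{22}\|_\infty\le1$. Trying every copy and checking the resulting order solves the instance. $\square$

## 5 Conclusions

The rank and infinity norm constraints of one bit matrix completion can be enforced together in polynomial time, uniformly over the class, at the rate $N^{-1/2}$ up to logarithms. Rounding a generic estimate gives the rate $N^{-1/4}$, and doing better in that way is NP-hard.

Two gaps remain. When the output rank must not exceed $r$, our bound is a factor $\sqrt r$ above the minimax rate, and we do not know whether this factor is necessary. We have also not tried to optimize the logarithms.
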